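# Covariate Weights Are Worth Two Moments in High-dimensional M-estimation for Bi-level Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized M-estimators are often protected against heavy-tailed covariates by downweighting observations with large covariate vectors. We determine how much protection the best weights can give. For covariates with tail index $q>2$ and $s$ important groups of bounded size, a weighted Huber estimator has error of order $\sqrt s\,\{\sqrt{\log p/n}+p^{1/q}/n\}$. Under a growth condition on $s$, no weights computed from the design can reduce the second term for the Huber group Lasso. For general losses and concave penalties, we find the largest dimension in which the group oracle property holds at the Gaussian signal level. Up to logarithms, it is $n^{q/2-1}$ without weights and $n^{q/2}$ with the best sign-invariant or finite-precision weights. Weighting therefore has the same effect as two additional moments. Once $p$ exceeds a multiple of $n^q$, every convex weighted group Lasso can discard all important groups, however strong they are.

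**Keywords:** Bi-level variable selection, Heavy-tailed covariates, High dimensionality, M-estimation, Oracle property.

## 1 Introduction

When covariates come in groups, one often wants to find both the important groups and the important members of each group. The group Lasso (Yuan and Lin, 2006) addresses the first task, and Huang et al. (2012) review methods for both. Luo and Gao (2019) proposed a robust method in two stages. A group-penalized M-estimator selects groups, and hard thresholding then selects variables within them.

A robust loss does not control large covariates. Following Loh (2017), Luo and Gao therefore attach weights $w(x)$ and $v(x)$ of Mallows or Schweppe type to each observation. They use $w(x)=\min\{1,4/\|x\|_\infty\}$ in simulations. Their theory allows an almost exponential dimension if $w(x)x$ is sub-Gaussian and the weighted loss is restricted strongly convex. Small weights always secure the first condition, but they weaken the second. This leaves a basic question open: *for heavy-tailed covariates, what can the best weights achieve?*

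The classical limitation of such weights concerns contamination, where the breakdown point decreases with the dimension (Maronna et al., 1979). For uncontaminated heavy tails, the closest result we know is due to Lecué and Mendelson (2017). They use columns with one very large entry to show that noiseless basis pursuit can fail. Our lower bounds build on that idea, but must also handle noise, weak signals, general losses and weights adapted to the design. Zhang et al. (2017) obtain lower bounds for penalized M-estimators from bad local optima, using a badly conditioned fixed design. Our hard design has independent coordinates.

Methods that act on columns or on individual entries can retain a logarithmic dependence on $p$ under few moments. Examples are column normalization (Oliveira, 2013), truncation (Fan et al., 2021) and robust gradients (Liu et al., 2019; Zhou et al., 2026). These results do not say whether observation weights can do the same.

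In this paper, we show that they cannot, and we compute the exact cost. Without weights, the signal must exceed $(np)^{1/q}/n$, a level set by the largest entry of the design matrix. Weights reduce this to $p^{1/q}/n$, a level set by the largest entry of a typical row. They cannot go further, because the heavy-tailed unimportant columns can fit the response at a lower penalty than the important ones.

Section 2 describes the estimators and Section 3 states the results. Section 4 gives consequences for implementation, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 The Weighted Two-stage M-estimator Framework

We observe $n$ independent copies of
$$y=x^T\beta^*+\epsilon,$$
where $\epsilon$ is independent of $x\in\mathbb R^p$ and $p\ge n$. The covariates form disjoint groups of sizes $d_1,\dots,d_J$.

**Notation.** The subscript $j$ always indexes a group and $m$ a single covariate. The design matrix is $X$, with rows $x_i^T$ and columns $X_m$, and $y$ also denotes the response vector. Let $S=\{j:\beta_j^*\ne0\}$, let $I_S$ be the set of covariates in these groups, and let $I_0=\{m:\beta^*_m\ne0\}$. Put $s=|S|$, $k=|I_S|$, $d_a=\max_jd_j$ and $\beta^{*I}_{\min}=\min_{m\in I_0}|\beta^*_m|$. An unmarked norm is the Euclidean norm, or the operator norm for a matrix. Constants $c,C>0$ depend only on the fixed parameters in the assumptions.

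**The estimator.** Given weights $w_i,v_i>0$, the Group Penalization Stage is
$$\min_{\|\beta\|_1\le R}F(\beta),\qquad F(\beta)=\mathcal L_n(\beta)+\sum_{j=1}^J\rho(\|\beta_j\|,\lambda_j),\tag{1}$$
where $\lambda_j=\sqrt{d_j}\,\lambda>0$ and
$$\mathcal L_n(\beta)=\frac1n\sum_{i=1}^n\frac{w_i}{v_i}\,l\{v_i(y_i-x_i^T\beta)\}.$$
The Hard-thresholding Stage returns $\hat\beta^h_m(\theta)=\hat\beta_m1(|\hat\beta_m|\ge\theta)$.

The loss $l$ is nonnegative and continuously differentiable, but need not be convex. The Huber loss has derivative $\psi(t)=\max\{-\alpha,\min(t,\alpha)\}$, with $\alpha>0$ fixed. We take $R>0$ and allow $R=\infty$ only for the Lasso penalty, so minimizers exist.

**Assumption 1 (Penalty).** The function $\rho(\cdot,\lambda)$ is continuously differentiable on $[0,\infty)$, with $\rho(0,\lambda)=0$, $\rho'(0,\lambda)=\lambda$ and $0\le\rho'\le\lambda$. For some $\mu\ge0$, the function $\rho'(t,\lambda)+\mu t$ is nondecreasing in $t$.

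This assumption is in force throughout. As in Loh (2017), the penalty is called $(\mu,\delta)$-amenable if also $\rho'(t,\lambda)=0$ for $t\ge\delta\lambda$. The Lasso has $\mu=0$, and the MCP is $(\mu,1/\mu)$-amenable.

The *score* at $\beta$ is the vector $u$ with $u_i=w_il'\{v_i(y_i-x_i^T\beta)\}$, so that $\nabla\mathcal L_n(\beta)=-X^Tu/n$. A feasible $\beta$ is *stationary* if
$$X^Tu/n=g+\nu\sigma,\qquad \sigma\in\partial\|\beta\|_1,\tag{2}$$
where $\nu\ge0$ vanishes if $\|\beta\|_1<R$. Here $g_j=\rho'(\|\beta_j\|,\lambda_j)\beta_j/\|\beta_j\|$ if $\beta_j\neq0$, and $\|g_j\|\le\lambda_j$ otherwise. Every local minimizer is stationary. Condition (2) implies $\langle\nabla\mathcal L_n(\beta)+g,\beta'-\beta\rangle\ge0$ for all feasible $\beta'$.

The *group oracle* $\hat\beta^{\mathcal O}$ is a root of $\nabla_{I_S}\mathcal L_n=0$ supported on $I_S$, computed from $y$, $X_{I_S}$ and the weights. For a convex loss, it minimizes $\mathcal L_n$ over that subspace.

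## 3 Statistical Properties

We first show what one simple weight achieves. We then prove a lower bound for general weights and combine the two results.

**Assumption 2 (Errors and covariates).** There are positive constants $q>2$, $K$, $\kappa$, $\eta$ and $f_0$ such that:

(i) $P(|x_m|>t)\le Kt^{-q}$ for all $m$ and $t>0$;

(ii) $P(|x^T\Delta|\ge\kappa\|\Delta\|)\ge2\eta$ for all $\Delta\in\mathbb R^p$;

(iii) $\epsilon$ has a symmetric density that is at least $f_0$ on $[-2\alpha,2\alpha]$.

The covariates may be dependent, and the error need not have any moment.

**Theorem 1.** *Suppose Assumption 2 holds. Use the Huber loss with*
$$v_i=1,\qquad w_i=\min\{1,M/\|x_i\|_\infty\},\qquad M\ge(Kp/\eta)^{1/q}.\tag{3}$$
*There are constants $c_1,C_1,C_2$ for which the following holds. Let $r\ge1$ and $R\ge\|\beta^*\|_1$, and suppose*
$$\lambda\ge C_1\Big(\sqrt{\frac{\log p}{n}}+\frac Mn\Big),\qquad \sqrt k\,\lambda\le c_1,\qquad \mu(1+r)\le c_1.$$

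*(i) With probability at least $1-C/n$, every stationary point within distance $r$ of $\beta^*$ satisfies $\|\hat\beta-\beta^*\|\le C\sqrt k\,\lambda$. For the group Lasso, this holds for every minimizer.*

*(ii) Put $\theta_n=C_2\sqrt{\log n/n}$. Suppose also that $\rho$ is $(\mu,\delta)$-amenable, $R\ge\|\beta^*\|_1+k\theta_n$, and $\|\beta_j^*\|\ge\sqrt{d_j}(\delta\lambda+\theta_n)$ for $j\in S$. Then, with probability at least*
$$1-C/n-nP(\|x_{I_S}\|^2>c_1n/\log n),\tag{4}$$
*$\hat\beta^{\mathcal O}$ is the only stationary point within distance $r$ of $\beta^*$, and $\|\hat\beta^{\mathcal O}-\beta^*\|_\infty\le\theta_n$. In particular, hard thresholding recovers $I_0$ if $\theta_n<\theta\le\beta^{*I}_{\min}-\theta_n$.*

The last term in (4) tends to zero for fixed $k$. It also vanishes if the important covariates are bounded and $n\ge Ck\log n$. In the latter case, when $M=O(\sqrt{n\log p})$, the oracle property needs only $n\ge Ck\log p$. By comparison, Loh (2017) and Pan et al. (2021) require $n\ge C\max(k^2,k\log p)$, and Luo and Gao (2019) require $k^2\log k=O(\log p)$. Those papers allow more general losses or errors.

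For the lower bound we use a design with no correlation at all.

**Assumption 3 (Independent design).** The covariates are independent and symmetric, and $d_a$ is bounded. A set $\mathcal H$ of unimportant groups contains at least $p/2$ covariates. These covariates have a common law satisfying
$$K^{-1}t^{-q}\le P(|x_m|>t)\le Kt^{-q},\qquad t\ge1,$$
with $q>2$. All other covariates are bounded by 1. The error has a positive density $f$, and $\log f$ is $L$-Lipschitz.

Student, Cauchy and logistic errors all qualify. We write $X_{\mathcal H}$ for the matrix of heavy-tailed columns.

We say that program (1) *misses $S$* if it has a stationary point with $\beta_{I_S}=0$. When $l$ is convex and $\rho$ is the Lasso, we require in addition that
$$F(\beta)\ge\min_{\|\beta'\|_1\le R} F(\beta')+\tfrac\lambda2\|\beta_{I_S}\|_1\quad\text{for every feasible }\beta.\tag{5}$$
In that case every minimizer discards all important groups. Hard thresholding cannot restore them.

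For an integer $B\ge0$, a *$B$-bit rule* computes the weights, $\lambda$ and $R$ measurably from three inputs:

- the response vector $y$;
- the matrix $|X|$ of absolute values;
- an arbitrary statistic $A(X)$ taking at most $2^B$ values.

Sign-invariant weights, such as functions of $\|x_i\|_\infty$, $\|x_i\|$ or the group norms, have $B=0$. Arbitrary functions of the whole design, stored with $b$ bits per weight, have $B=2nb$.

**Theorem 2.** *Suppose Assumption 3 holds. There is a constant $C_0$ such that each of the following holds with probability tending to one as $n\to\infty$.*

*(i) If $p^{1/q}\ge C_0n$, then (1) misses $S$ simultaneously for all response vectors, weights, losses, penalties and tuning parameters.*

*(ii) Let $\|\beta^*\|_\infty\le a$ and*
$$p^{1/q}\ge C_0\big(na+\sqrt{n\log p}\big).$$
*Fix a loss, a penalty and at most $p$ different $B$-bit rules with a common statistic $A$. If $B\ge1$, assume that $s^2B=o(|\mathcal H^c|)$ and that $S$ is a uniformly random $s$-subset of $\mathcal H^c$, independent of $X$ and the errors, with $\beta^*$ determined by $S$. Then every one of these rules gives a program that misses $S$.*

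Part (i) places no restriction on the weights or on the signal strength. Its proof uses only $\|X_m\|\le C\sqrt n$ for the columns outside $\mathcal H$. It therefore also covers fixed $k$ when all covariates are independent $t_q$ variables. For such designs, no weights give the Huber group Lasso the guarantees of Luo and Gao (2019) with constants free of $p$.

Part (ii) reaches the signal level $p^{1/q}/n$ of Theorem 1. Averaging over $S$ yields a deterministic bad support for any given rule.

We now combine the theorems. Let all groups have a fixed size $d$, and let $\log p=o(n)$. In the *test model*, $\lceil J/2\rceil$ groups consist of independent $t_q$ variables, the remaining covariates are independent random signs, and the error is Cauchy. Let $\mathcal P$ be the class of distributions satisfying Assumption 2, with constants chosen to include the test model. This is possible because Rosenthal's inequality at an exponent in $(2,q)$ and the Paley–Zygmund inequality give Assumption 2(ii).

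For fixed $s\ge1$ and $R<\infty$, a procedure has the *oracle property at the Gaussian level* if the following holds for some constant $a_0$. Uniformly over $\mathcal P$ and over $\beta^*$ with $s$ important groups and
$$\|\beta^*\|_1\le R/2,\qquad\beta^{*I}_{\min}\ge a_0\sqrt{\log p/n},$$
the probability tends to one that $\hat\beta^{\mathcal O}$ has group support $S$ and is the only stationary point of (1).

**Theorem 3.**

*(i) (Estimation.) Suppose $p^{1/q}/\sqrt{n\log p}\to\infty$, $\sqrt s\,p^{1/q}/n\to0$ and $s^2n\log p=o(p)$. Consider the Huber group Lasso with $R=\infty$. Let $w_i$, $v_i$ and $\lambda$ be any positive measurable functions of $X$. In the test model, there is a $\beta^*$ with $s$ important groups such that, with probability tending to one, every minimizer satisfies*
$$\inf_{\theta\ge0}\|\hat\beta^h(\theta)-\beta^*\|\ge c\sqrt s\,p^{1/q}/n.$$
*The weights (3) with $M=(Kp/\eta)^{1/q}$ attain this order uniformly over $\mathcal P$.*

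*(ii) (Selection with weights.) If $p=O\{(n\log n)^{q/2}\}$, a weighted Huber estimator with the group MCP has the oracle property at the Gaussian level. If $p/(n\log n)^{q/2}\to\infty$, no $B$-bit rule with $B=o(p)$ has it, for any loss and penalty.*

*(iii) (Selection without weights.) Let $w_i=v_i=1$. If $np=o\{(n\log n)^{q/2}\}$, the Huber estimator with the group MCP has this property. If $np/(n\log n)^{q/2}\to\infty$, the property fails for every fixed nonconstant loss with bounded derivative, every penalty and every nonrandom $\lambda$.*

The critical exponent thus rises from $q/2-1$ to $q/2=(q+2)/2-1$. This is the sense in which weights are worth two moments. For tail index 5, they extend the admissible dimension from about $n^{3/2}$ to about $n^{5/2}$.

**Remark 1.** The condition $B=o(p)$ in the negative part of (ii) permits $n^{q/2-1}$ bits for each weight. Part (i) has no restriction on precision.

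## 4 Implementation

The weight (3) has the form used by Luo and Gao, with their constant 4 replaced by a cutoff of order $p^{1/q}$. A fixed fraction of the observations then keeps full weight. By Theorem 3(i), a more elaborate measure of leverage cannot improve the worst-case order of the error.

Their algorithm starts from a Huber group Lasso fit. In the regimes of Theorem 2, this initial estimate is exactly zero on every important group. Cross-validation does not repair it. Theorem 2(ii) holds simultaneously over a grid of up to $p$ values of $\lambda$, so it applies however a value is selected from that grid.

## 5 Discussion

Observation weights remove the effect of exceptional rows. In high dimensions, however, a typical row already has an entry of size $p^{1/q}$, and weights cannot remove the effect of those entries. This limits the estimator (1), not the regression problem. For larger $p$, one should act on columns or entries, as in the methods cited in Section 1.

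Our results have the following limits. For nonconvex programs, the lower bound produces a bad stationary point. It rules out guarantees for all stationary points, and also local guarantees whenever the local ball contains the feasible set. It does not show that the global minimizer fails. Weights that use the response and the covariate signs jointly are covered in full generality only by Theorem 2(i). Finally, the upper bounds are for the Huber loss with symmetric errors, and the lower bounds are for bounded group sizes.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We work under the conditions of Theorem 1, with $C_1$ large and $c_1$ small. The first lemma separates the few large entries of each column, as in Montgomery-Smith (1990).

**Lemma 1.** *With probability at least $1-1/p$, each column $m$ has a set $V_m$ of rows such that*
$$\sum_{i\in V_m}w_i|x_{im}|\le C(M+\sqrt n),\qquad\sum_{i\notin V_m}x_{im}^2\le Cn.$$

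*Proof.* The $t$th largest absolute entry of a column exceeds $z$ with probability at most $\{enK/(tz^q)\}^t$. At
$$z_t=(e^2Kn/t)^{1/q}p^{2/(qt)},$$
this bound equals $e^{-t}p^{-2}$. With probability at least $1-1/p$, the $t$th largest entry is therefore at most $z_t$ for every $t$ and every column.

Let $V_m$ contain the ranks $t\le\log p$. The other entries have sum of squares at most $C\sum_{t\le n}(n/t)^{2/q}\le Cn$.

Put $t_*=\lceil3q/(q-2)\rceil$. Since $w_i|x_{im}|\le M$, the first $t_*$ ranks contribute at most $t_*M$. The remaining ranks in $V_m$ contribute at most
$$Cn^{1/q}p^{2/(qt_*)}\log p\le Cn^{1/q}p^{3/(qt_*)}\le C(\sqrt n)^{2/q}(p^{1/q})^{1-2/q}\le C(\sqrt n+M).\qquad\square$$

Represent the errors as $\epsilon_i=F_\epsilon^{-1}\{\Phi(\zeta_i)\}$, where $F_\epsilon$ is their distribution function and $\zeta\sim N(0,I_n)$ is independent of $X$. Let $h(\zeta_i)$ be $\epsilon_i$ clipped to $[-2\alpha,2\alpha]$. By Assumption 2(iii), $h$ is odd and Lipschitz with constant $L_0=1/(f_0\sqrt{2\pi})$. We use Gaussian concentration in the following form: an odd $\ell$-Lipschitz real function of $\zeta$ exceeds $\ell t$ in absolute value with probability at most $2e^{-t^2/2}$. Write $W=\operatorname{diag}(w_i)$.

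**Lemma 2.** *Fix $X$ as in Lemma 1. Let $\Psi:\mathbb R^n\to[-\alpha,\alpha]^n$ be odd, and suppose $W^{1/2}\Psi$ is $L_0$-Lipschitz. Then $\|X^TW\Psi(\zeta)\|_\infty\le n\lambda/2$ with probability at least $1-2/p$.*

*Proof.* In column $m$, the rows in $V_m$ contribute at most $C(M+\sqrt n)$. The sum over the other rows is an odd $C\sqrt n$-Lipschitz function of $\zeta$. Apply concentration with $t=2\sqrt{\log p}$ and take a union bound. $\square$

Taking $\Psi_i=\psi\{h(\zeta_i)\}=\psi(\epsilon_i)$ gives, with that probability,
$$\|\nabla\mathcal L_n(\beta^*)\|_\infty\le\lambda/2.\tag{6}$$

Next we establish curvature by the small-ball method of Mendelson (2015). Put
$$G=\{i:w_i=1,\ |\epsilon_i|\le\alpha/4\},\qquad\eta_0=\eta f_0\alpha/2.$$
For $e\in\mathbb R^n$, define
$$\mathcal E_e(\Delta)=\frac1n\sum_iw_i\{\psi(e_i)-\psi(e_i-x_i^T\Delta)\}x_i^T\Delta.$$
Every summand is nonnegative. If $e=y-X\beta$, then $\mathcal E_e(\Delta)=\langle\nabla\mathcal L_n(\beta+\Delta)-\nabla\mathcal L_n(\beta),\Delta\rangle$.

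**Lemma 3.** *With probability at least $1-e^{-cn}$,*
$$\#\{i\in G:|x_i^T\Delta|\ge\kappa\|\Delta\|/2\}\ge\eta_0n/2\quad\text{whenever }\lambda\|\Delta\|_1\le\|\Delta\|.\tag{7}$$
*There is a constant $\gamma\in(0,1]$ such that the following holds on this event. If $|e_i|\le\alpha/2$ on $G$, $0\le b\le\gamma/4$, and*
$$\mathcal E_e(\Delta)+\tfrac12\sum_{j\notin S}\lambda_j\|\Delta_j\|\le b\|\Delta\|,\tag{8}$$
*then $\|\Delta\|\le b/\gamma$.*

*Proof.* Let $\tilde x_i=x_i1(i\in G)$ and $\phi(t)=\min\{1,(2|t|/\kappa-1)_+\}$. Since $P(w_i<1)\le pKM^{-q}\le\eta$, we have $E\phi(\tilde x_i^T\Delta)\ge\eta_0$ for every unit vector $\Delta$.

For independent random signs $\xi_i$, Lemma 1 and Hoeffding's inequality give
$$E\Big\|\frac1n\sum_i\xi_i\tilde x_i\Big\|_\infty\le C\Big(\sqrt{\frac{\log p}n}+\frac Mn\Big)+\frac Mp\le\frac{C\lambda}{C_1}.$$
The term $M/p$ accounts for the exceptional event of Lemma 1.

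Consider the largest deviation of $n^{-1}\sum_i\phi(\tilde x_i^T\Delta)$ from its mean over $\|\Delta\|=1$, $\|\Delta\|_1\le1/\lambda$. By symmetrization and contraction, its expectation is at most $C/C_1\le\eta_0/4$. By bounded differences, it is at most $\eta_0/2$ with probability at least $1-e^{-n\eta_0^2/8}$. Since $\phi(t)\le1(|t|\ge\kappa/2)$, this proves (7).

Under (8),
$$\lambda\|\Delta\|_1\le\sum_j\lambda_j\|\Delta_j\|\le(\sqrt k\lambda+2b)\|\Delta\|\le\|\Delta\|,$$
so (7) applies. For $|e_i|\le\alpha/2$ we have $|\psi(e_i)-\psi(e_i-t)|\ge\min(|t|,\alpha/2)$. Hence
$$\mathcal E_e(\Delta)\ge\gamma\|\Delta\|\min(\|\Delta\|,1),\qquad\gamma=\min\{1,\eta_0\kappa\min(\kappa,\alpha)/8\}.$$
Comparison with (8) finishes the proof. $\square$

**Proof of Theorem 1(i).** The argument follows Loh and Wainwright (2015). Assume (6) and (7), and let $\Delta=\hat\beta-\beta^*$. For $j\notin S$, Assumption 1 gives
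$$\langle g_j,\Delta_j\rangle\ge\lambda_j\|\Delta_j\|-\mu\|\Delta_j\|^2.\tag{9}$$
For $j\in S$ we have $\|g_j\|\le\lambda_j$. Testing stationarity against $\beta^*$ therefore gives (8) with $e=\epsilon$ and $b=\frac32\sqrt k\lambda+\mu\|\Delta\|\le\gamma/4$. Since $\mu\le\gamma/2$, Lemma 3 gives $\|\Delta\|\le3\sqrt k\lambda/\gamma$. If $\mu=0$, the radius $r$ plays no role. $\square$

**Lemma 4.** *With the probability in (4), the oracle is unique, (7) holds, and*
$$\|\nabla\mathcal L_n(\hat\beta^{\mathcal O})\|_\infty\le\lambda/2,\qquad\|\hat\beta^{\mathcal O}-\beta^*\|\le1/2,$$
$$\|\hat\beta^{\mathcal O}-\beta^*\|_\infty\le\theta_n,\qquad\max_i|x_i^T(\hat\beta^{\mathcal O}-\beta^*)|\le\alpha/4.$$

*Proof.* Fix $X$ as in Lemma 1 with $\max_i\|x_{i,I_S}\|^2\le c_1n/\log n$. We first fit the clipped errors $h_i=h(\zeta_i)$. Let $\bar\Delta(\zeta)$ minimize $\sum_iw_il(h_i-x_i^T\Delta)$ over vectors supported on $I_S$. Put $\bar e=h-X\bar\Delta$ and $\Psi_i=\psi(\bar e_i)$, so that $X_{I_S}^TW\Psi=0$.

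*Step 1: the score.* Let primes denote the same quantities at $\zeta'$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\sum_iw_i(\Psi_i-\Psi_i')^2\le\sum_iw_i(\Psi_i-\Psi_i')(\bar e_i-\bar e_i')=\sum_iw_i(\Psi_i-\Psi_i')(h_i-h_i').$$
Thus $\Psi$ does not depend on the choice of minimizer, and $W^{1/2}\Psi$ is $L_0$-Lipschitz. By uniqueness, $\Psi$ is odd. Lemma 2 therefore applies to it.

*Step 2: the coefficients.* Let $\Omega$ be the set of $\zeta$ for which (6) and (7) hold. This set is symmetric. On $\Omega$ we have $\mathcal E_h(\bar\Delta)\le\sqrt k\lambda\|\bar\Delta\|$. Lemma 3 gives $\|\bar\Delta\|\le\sqrt k\lambda/\gamma\le1/2$, and hence
$$\frac1n\sum_iw_i\{\psi(h_i)-\Psi_i\}^2\le\mathcal E_h(\bar\Delta)\le k\lambda^2/\gamma.$$
Each $i\in G$ with $|\bar e_i|>\alpha/2$ contributes at least $\alpha^2/16$ to the sum. There are therefore at most $\eta_0n/4$ such indices.

For $\zeta,\zeta'\in\Omega$, apply (7) at $\zeta$ to $D=\bar\Delta'-\bar\Delta$, which is supported on $I_S$ and has norm at most 1. At least $\eta_0n/4$ indices then have $w_i=1$ and
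$$\tfrac12\min(\kappa,\alpha)\|D\|\le|\psi(\bar e_i)-\psi(\bar e_i-x_i^TD)|\le|\Psi_i-\Psi_i'|+|h_i-h_i'|.$$
Squaring and summing gives $\|D\|\le C\|\zeta-\zeta'\|/\sqrt n$. So $\bar\Delta$ is unique, odd and $C/\sqrt n$-Lipschitz on $\Omega$.

For a fixed vector $z$, extend $z^T\bar\Delta$ to $\mathbb R^n$ with the same Lipschitz constant and take its odd part. For large $C_2$, concentration gives
$$P(\zeta\in\Omega,\ |z^T\bar\Delta|>\theta_n\|z_{I_S}\|)\le2n^{-2}.$$
Apply this to the $k\le n$ coordinate vectors of $I_S$ and to $x_1,\dots,x_n$. Outside an event of probability $4/n$, we obtain $\|\bar\Delta\|_\infty\le\theta_n$ and $\max_i|x_i^T\bar\Delta|\le C_2\sqrt{c_1}\le\alpha/4$ on $\Omega$.

*Step 3: removing the clipping.* If $|\epsilon_i|>2\alpha$, both $\psi(\epsilon_i-x_i^T\bar\Delta)$ and $\Psi_i$ equal $\alpha\operatorname{sign}(\epsilon_i)$. Otherwise they agree by definition. Hence $\beta^*+\bar\Delta$ is an oracle with score $W\Psi$. Its residuals are at most $\alpha/2$ in absolute value on $G$, so Lemma 3 with $b=0$ shows that it is the only oracle. $\square$

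**Proof of Theorem 1(ii).** On the event of Lemma 4, the oracle is feasible and $\|\hat\beta_j^{\mathcal O}\|\ge\delta\lambda_j$ for $j\in S$. Together with the gradient bound, this shows that it is stationary.

Let $\hat\beta$ be any stationary point within distance $r$ of $\beta^*$, and put $\Delta=\hat\beta-\hat\beta^{\mathcal O}$. For $j\notin S$, inequality (9) holds. For $j\in S$,
$$\|g_j\|\le\mu(\delta\lambda_j-\|\hat\beta_j\|)_+\le\mu\|\Delta_j\|.$$
Testing stationarity against $\hat\beta^{\mathcal O}$ gives (8), with $e$ the oracle residual and $b=\mu\|\Delta\|\le\mu(1+r)$. Lemma 3 gives $\|\Delta\|\le\mu\|\Delta\|/\gamma$, so $\Delta=0$. The statement on thresholding follows from the $\ell_\infty$ bound. $\square$

### A.2 Proof of Theorem 2

The next lemma says that the symmetric convex hull of the heavy-tailed columns contains a ball of radius $cp^{1/q}/\sqrt n$. Inclusions of this type also follow from the floating-body theory of Guédon et al. (2022) and Hayakawa et al. (2023). We give a direct proof.

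We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12). Let $N$ be an $n\times n$ matrix with independent symmetric entries, each bounded by $b$ and with variance at most $\varsigma^2$. Then, for an absolute constant $C$,
$$P(\|N\|>C\varsigma\sqrt n+t)\le2n\exp\{-t^2/(Cb^2)\}.\tag{10}$$

**Lemma 5.** *Suppose Assumption 3 holds and $p^{1/q}\ge\sqrt{n\log n}$. With probability tending to one,*
$$\|u\|\le C\sqrt n\,p^{-1/q}\|X_{\mathcal H}^Tu\|_\infty\qquad\text{for all }u\in\mathbb R^n.$$

*Proof.* Put $t_0=\sqrt{n/\log n}$. Call a column of $X_{\mathcal H}$ a *spike at $i$* if its $i$th entry is the only one exceeding $t_0$ in absolute value. Let $M_i$ be the largest absolute value of such an entry, with $M_i=0$ if there is none.

For $t\ge t_0$, let $\pi_t$ be the probability that a given column is a spike at $i$ of height greater than $t$. Since $nt_0^{-q}\to0$, we have $\pi_t\ge t^{-q}/(2K)$ for large $n$. There are $p'\ge p/2$ columns, so
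$$P(M_i\le t)=(1-\pi_t)^{p'}\le\exp\{-pt^{-q}/(4K)\}.$$
Put $t_1=\{p/(8K\log n)\}^{1/q}$. Then $t_1/\sqrt n\to\infty$, and $\min_iM_i>t_1$ with probability at least $1-1/n$.

The variables $Y_i=p^{2/q}/\max(M_i,t_1)^2$ satisfy $P(Y_i>z)\le\exp\{-z^{q/2}/(4K)\}$. For $i\ne i'$ and $t,t'\ge t_1$,
$$P(M_i\le t,\ M_{i'}\le t')=(1-\pi_t-\pi_{t'})^{p'}\le P(M_i\le t)P(M_{i'}\le t').$$
By Hoeffding's covariance identity, the $Y_i$ have nonpositive covariances. Chebyshev's inequality gives $\sum_iM_i^{-2}\le Cnp^{-2/q}$ with probability tending to one.

For each $i$, choose the first column attaining $M_i$. These columns are distinct. They form a matrix $D+N$, where $D$ is diagonal with $|D_{ii}|=M_i$ and $N$ has zero diagonal.

Condition on the positions and values of all entries exceeding $t_0$ in absolute value. This fixes the chosen columns. The entries of $N$ remain independent and symmetric, are bounded by $t_0$, and have bounded variance. By (10), $\|N\|\le C\sqrt n$ with probability tending to one.

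Finally, $u=D^{-1}(D+N)^Tu-D^{-1}N^Tu$, so
$$\|u\|\le\Big(\sum_iM_i^{-2}\Big)^{1/2}\|X_{\mathcal H}^Tu\|_\infty+\frac{C\sqrt n}{t_1}\|u\|.$$
The last coefficient tends to zero. $\square$

**Lemma 6.** *Restrict (1) to a set of groups that contains $\mathcal H$ and is disjoint from $S$. Let $\tilde\beta$ minimize the restricted program, and let $u$ be its score. If*
$$|X_m^Tu|\le\frac{\|X_{\mathcal H}^Tu\|_\infty}{2\sqrt{d_a}}\quad\text{for every omitted covariate }m,\tag{11}$$
*then the full program misses $S$.*

*Proof.* Equation (2) holds on the retained coordinates, so $\|X_{\mathcal H}^Tu\|_\infty\le n\sqrt{d_a}(\lambda+\nu)$. For omitted $m$, set
$$\sigma_m=\frac{X_m^Tu}{n(\lambda+\nu)},\qquad g_m=\lambda\sigma_m.$$
By (11), $|\sigma_m|\le1/2$. Thus (2) holds on all coordinates, and $\tilde\beta$ is stationary.

For a convex loss and the Lasso penalty, the subgradient inequality and (2) give, for feasible $\beta$,
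$$F(\beta)-F(\tilde\beta)\ge\sum_{j\text{ omitted}}\big(\lambda_j\|\beta_j\|-\langle g_j,\beta_j\rangle\big)\ge\frac\lambda2\sum_{j\text{ omitted}}\|\beta_j\|_1.$$
This implies (5). $\square$

**Proof of Theorem 2(i).** Retain only the groups in $\mathcal H$. On the event of Lemma 5, every omitted column satisfies
$$|X_m^Tu|\le\sqrt n\|u\|\le Cnp^{-1/q}\|X_{\mathcal H}^Tu\|_\infty.$$
For large $C_0$ this is (11). The event depends only on $X$. $\square$

For part (ii), we must control what $A(X)$ reveals about the signs of the bounded covariates. We use the density-restoring partition of Göös et al. (2017); see also Coretti et al. (2018). We include its short proof.

**Lemma 7.** *Let $\xi=(\xi_j)$ be uniform on a finite product set, and let $A(\xi)$ take at most $2^B$ values. The product set can be partitioned into cells $\mathcal C$, each with an index set $T=T(\mathcal C)$, such that:*

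*(a) $A$ and $\xi_T$ are constant on $\mathcal C$;*

*(b) $P(\xi_U=z\mid\mathcal C)\le2P(\xi_U=z)$ for all $z$, whenever $U\cap T=\emptyset$ and $|U|\le s+1$;*

*(c) $E|T|\le(s+1)(B+2)$, and $T=\emptyset$ if $B=0$.*

*Proof.* Start with a level set $\mathcal R$ of $A$. Choose a pair $(T,z)$ with $|T|$ largest subject to
$$P(\xi_T=z\mid\mathcal R)\ge2^{|T|/(s+1)}P(\xi_T=z).$$
The empty set qualifies, so such a pair exists. Declare $\mathcal R\cap\{\xi_T=z\}$ to be a cell, remove it from $\mathcal R$, and repeat. Do this for every level set.

Property (a) is immediate. A violation of (b) would allow $T$ to be enlarged to $T\cup U$.

The displayed inequality implies $P(\mathcal R)\le2^{-|T|/(s+1)}$. Within one level set, the cells with $|T|\ge(s+1)(B+t)$ therefore all lie in a remainder of probability at most $2^{-B-t}$. Summing over level sets gives $P\{|T|\ge(s+1)(B+t)\}\le2^{-t}$, and integration gives the bound in (c). If $B=0$, the whole space is a single cell with $T=\emptyset$. $\square$

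**Proof of Theorem 2(ii).** Condition on $|X|$ and $X_{\mathcal H}$. Write the other entries as $x_{im}=\xi_{im}|x_{im}|$ with independent random signs, and let $\xi_j$ collect the signs in group $j$. Apply Lemma 7 to $(\xi_j)_{j\notin\mathcal H}$.

If $B=0$, then $T$ is empty. Otherwise, $S$ is independent of $T$, and
$$P(S\cap T\ne\emptyset)\le s(s+1)(B+2)/|\mathcal H^c|\to0.$$

Fix a cell $\mathcal C$, a support $S$ disjoint from $T$, and one of the rules. On $\mathcal C$, the program restricted to $\mathcal H\cup T$ depends on the remaining randomness only through $y$. Choose a minimizer measurably, and write its score as $u(y)$. This defines a deterministic function of $y\in\mathbb R^n$.

For a covariate $m$ in a group $j\notin\mathcal H\cup T$, let $\mathcal A_m$ be the event that the inequality
$$|X_m^Tu(y)|\le\big(La\sqrt n+\sqrt{6\log p}\big)\|u(y)\|\tag{12}$$
fails. This event depends only on the errors and on $\xi_{S\cup\{j\}}$. By Lemma 7(b), $P(\mathcal A_m\mid\mathcal C)\le2P(\mathcal A_m)$, where the right side uses the same function $u(\cdot)$ and independent signs.

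To bound $P(\mathcal A_m)$, condition on $y$ and on all signs outside column $m$. The signs $\xi_{1m},\dots,\xi_{nm}$ remain independent. Put $b_i=\beta_m^*|x_{im}|$ and $e_i=y_i-\sum_{m'\ne m}x_{im'}\beta^*_{m'}$. The conditional mean of $\xi_{im}$ has absolute value
$$\frac{|f(e_i-b_i)-f(e_i+b_i)|}{f(e_i-b_i)+f(e_i+b_i)}\le\tanh(L|b_i|)\le La.$$
The conditional mean of $X_m^Tu(y)$ is therefore at most $La\sqrt n\|u(y)\|$ in absolute value. Hoeffding's inequality gives $P(\mathcal A_m)\le2p^{-3}$.

Take a union bound over the covariates and the rules, and average over cells. Apart from the event $S\cap T\neq\emptyset$, inequality (12) holds for all omitted covariates and all rules with failure probability at most $4/p$. Lemma 5 then gives
$$|X_m^Tu|\le C\,\frac{na+\sqrt{n\log p}}{p^{1/q}}\,\|X_{\mathcal H}^Tu\|_\infty.$$
For large $C_0$ this is (11), and Lemma 6 applies. $\square$

### A.3 Proof of Theorem 3

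**Proof of (i).** The upper bound is Theorem 1(i). For the lower bound, draw $S$ as in Theorem 2(ii). Give each important group one nonzero coefficient, equal to $a=p^{1/q}/(2C_0n)$. We reduce real weights to finite-precision weights.

Dividing the objective by $\lambda$ gives
$$F_1(\beta)=\sum_ib_i\ell_{\tau_i}(y_i-x_i^T\beta)+\sqrt d\sum_j\|\beta_j\|,\qquad b_i=\frac{\alpha w_i}{n\lambda},\quad\tau_i=\frac\alpha{v_i}.$$
Here $\ell_\tau(t)$ equals $t^2/(2\tau)$ for $|t|\le\tau$ and $|t|-\tau/2$ otherwise.

At a minimizer $\hat\beta$, the numbers $u_i=b_i\ell'_{\tau_i}(y_i-x_i^T\hat\beta)$ satisfy $\|X^Tu\|_\infty\le\sqrt d$. On the event of Lemma 5, this gives $\|u\|<1$ for large $n$. Whenever $b_i>1$, replace $(b_i,\tau_i)$ by $(1,\tau_i/b_i)$. This leaves $u$ unchanged, so $\hat\beta$ is still a minimizer. We may therefore assume $b_i\le1$.

Put $\chi=p^{-9}$. Round $b_i$ and $\min(\tau_i,1/\chi)$ upward to multiples of $\chi$, and call the resulting objective $F_2$. Since $|\partial\ell_\tau/\partial\tau|\le1/2$ and $0\le\ell_\tau(t)\le\min\{|t|,t^2/(2\tau)\}$,
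$$|F_1(\beta)-F_2(\beta)|\le\chi\sum_i\{1+(y_i-x_i^T\beta)^2\}.$$

With probability tending to one, $\|y\|_1\le p^2$ and $\max_{i,m}|x_{im}|\le p$. Comparison with $\beta=0$ shows that minimizers of either objective satisfy $\|\beta\|_1\le\|y\|_1$. Their residuals are therefore at most $2p^3$ in absolute value, and the two objectives differ by at most $5p^{-2}$ at these points. It follows that
$$F_2(\hat\beta)\le\min F_2+10p^{-2}.$$

The rounded parameters are functions of $X$ and take at most $\chi^{-3n}$ values. They define a $B$-bit rule with $\lambda=1$ and $B=\lceil27n\log_2p\rceil$. Since $s^2B=o(p)$, Theorem 2(ii) and (5) give $\|\hat\beta_{I_S}\|_1\le20p^{-2}$ with probability tending to one. Thus
$$\|\hat\beta^h(\theta)-\beta^*\|\ge a\sqrt s-20p^{-2}\quad\text{for all }\theta\ge0.$$
Averaging over $S$ gives a deterministic support with the same conclusion.

**Proof of the positive statements in (ii) and (iii).** Apply Theorem 1(ii) with $r=\max(1,2R)$, an MCP with small fixed $\mu$, and $\lambda$ a large multiple of $\sqrt{\log p/n}$. The ball of radius $r$ around $\beta^*$ contains the feasible set. The probability in (4) tends to one because $k$ is fixed and $q>2$.

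For (ii), take $M=(Kp/\eta)^{1/q}=O(\sqrt{n\log p})$. For (iii), take $M=\sqrt{n\log p}$. In that case $KnpM^{-q}\to0$, so all the weights (3) equal one with probability tending to one.

**Proof of the negative statements in (ii) and (iii).** Use the test model, with important groups among the bounded ones and nonzero coefficients equal to $a=a_0\sqrt{\log p/n}$. In both divergence conditions we may replace $\log n$ by $\log p$. Indeed, the logarithms are comparable for $p\le n^q$, and both ratios diverge for $p>n^q$. Part (ii) now follows from Theorem 2(ii).

For (iii), fix a large constant $C'$, depending on $a_0$ and the loss, and consider two cases.

*Case 1: $\lambda\ge C'\sqrt{\log p/n}$.* Minimize (1) over the groups in $\mathcal H$. The score satisfies $\|u\|\le\sqrt n\sup|l'|$. The proof of (12) with $B=0$ does not use the lower bound on $p^{1/q}$. Hence, with probability tending to one, $|X_m^Tu|\le n\lambda$ for every omitted covariate. Setting $g_m=X_m^Tu/n$ and $\sigma_m=0$ in (2) gives a stationary point that vanishes on $I_S$.

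*Case 2: $\lambda<C'\sqrt{\log p/n}$.* Let $u$ be the score at the oracle, which is independent of $X_{\mathcal H}$. Suppose the oracle is nonzero and stationary. At any of its nonzero coordinates, (2) reads $0=g_m+\nu\sigma_m$ with $g_m\sigma_m\ge0$, so $\nu=0$. Therefore
$$\|X_{\mathcal H}^Tu\|_\infty\le t:=C'\sqrt{dn\log p}.\tag{13}$$

Choose an interval $[z-2b,z+2b]$, with $b>0$, on which $|l'|\ge c$. Cover the feasible vectors supported on $I_S$ by a bounded number of $\ell_1$-balls of radius $b$. The error density is positive and continuous, and the important covariates are bounded by 1. So, with probability tending to one, at each center at least $cn$ residuals lie in $[z-b,z+b]$. On that event, a feasible oracle has $|u_i|\ge c$ for at least $cn$ indices.

For any such $u$ and any column of $X_{\mathcal H}$, Lévy's inequality gives
$$P(|X_m^Tu|>t\mid u)\ge\tfrac12P\big(\max_i|u_ix_{im}|>t\mid u\big)\ge c\min(1,nt^{-q}).$$
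These columns are independent, there are at least $p/2$ of them, and $p\min(1,nt^{-q})\to\infty$. The probability that the oracle is feasible and satisfies (13) thus tends to zero. $\square$

## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Coretti, S., Dodis, Y., Guo, S. and Steinberger, J. (2018). Random oracles and non-uniformity. *EUROCRYPT*.

Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Ann. Statist.* 49.

Göös, M., Pitassi, T. and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.

Guédon, O., Krahmer, F., Kümmerle, C., Mendelson, S. and Rauhut, H. (2022). On the geometry of polytopes generated by heavy-tailed random vectors. *Commun. Contemp. Math.* 24.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185.

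Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. *Statist. Sci.* 27.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19.

Liu, L., Li, T. and Caramanis, C. (2019). High dimensional robust M-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16.

Luo, B. and Gao, X. (2019). A high-dimensional M-estimator framework for bi-level variable selection. arXiv:1911.11646.

Maronna, R., Bustos, O. and Yohai, V. (1979). Bias- and efficiency-robustness of general M-estimators for regression with random carriers. In *Smoothing Techniques for Curve Estimation*. Springer.

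Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. *Electron. J. Statist.* 15.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* 11.

Zhou, K., Zhang, X., Zhang, W. and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
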